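# Sharp Error Rates for Convex Clustering with the Median of Means Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** COMET, introduced by De et al., estimates the centroids of $n$ points in $\mathbb R^d$ by minimizing a Median of Means (MoM) loss, computed on bins of size $b$, plus a graph fusion penalty. The existing theorem bounds the error on one bin, divided by an extra factor of $n$. We remove this factor and bound the error on the whole sample. For a graph with $\tau$ degrees of freedom, and under explicit conditions on the bins, the noise contributes
$$\frac{\tau}{n}+\frac{\sqrt{\tau/n}}{(bd)^{1/4}}+\frac1{bd}$$
to the mean squared error, apart from logarithmic factors and a confidence term. The bound allows corrupted observations and does not require $d=o(n)$. We also prove a lower bound for the estimator itself. For balanced bins and clean data, the results determine the worst-case noise contribution within one logarithmic factor, and within a constant over a polynomial range of parameters. In particular, the middle term is unavoidable in high dimension. A slower rate holds under finite variance.

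## I. Introduction

Convex clustering gives each observation its own centroid and penalizes differences between centroids that are joined in an affinity graph. Its squared loss is sensitive to outliers. De et al. [1] therefore split the sample into $l$ bins of size $b$ and replace the average loss by the median of the bin averages.

Their main theorem concerns the model $X=U+E$, with independent noise entries bounded by $M$. Let $\hat U$ be the minimizer and $\hat B$ the bin that attains the median. Theorem 1 of [1] states that, with high probability,
$$\frac1{2ndb}\sum_{i\in\hat B}\|\hat u_i-u_i\|^2\le M^2\Big(\frac1n+\sqrt{\frac d{nb}}\Big)+\frac{\gamma P(U)}{2nd}+\text{further nonnegative terms},\tag{1}$$
where $P$ is the fusion penalty and $\gamma$ its tuning parameter. Consistency is deduced when $d=o(n)$.

The sum in (1) has only $bd$ coordinates. Hence the raw data, used in place of $\hat U$, already make the left side at most $M^2/(2n)$. So (1) leaves open whether the estimator removes any noise, and it says nothing about the points outside $\hat B$.

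The difficulty is that the median is not linear. The noise energy $\|E\|^2$ cancels in the usual analysis of least squares, but it does not cancel under a median. We show that the error comes from a competition between two effects. The optimizer can lower the total loss of each of $k$ chosen bins by about $\tau d/k$ by fitting their noise. The losses of the $k$ bins nearest the median span about $k\sqrt{bd}/l$. Balancing these quantities gives the rate.

## II. Contributions

- **A bound on the whole sample.** Theorem 1 bounds the mean squared error on the sample, on every bin and at every point. It covers the noise model of [1] and Gaussian noise, and it tolerates corruption of a tenth of the bins.
- **A matching lower bound.** Theorem 2 shows that the estimator attains this rate, up to a logarithm. It can be polynomially worse than the cluster means, and it can be inconsistent when $b$ and $d$ are both fixed.
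- **High dimension and heavy tails.** Corollary 1.1 removes the condition $d=o(n)$, and Theorem 3 allows finite-variance noise. Both extensions are raised in the Limitations section of [1].

## III. Related Works

**Error bounds for convex clustering.** Tan and Witten [2] proved prediction bounds for uniform weights. Rosen and Xu [3] recently extended and tightened them for general connected graphs. These results concern the ordinary squared loss, a sum-of-norms penalty and uncorrupted data. Liu, Sun and Tan [4] bounded the breakdown point under the Huber loss. To our knowledge, (1) is the only earlier bound for the objective studied here.

**Minimizing a Median of Means.** The bounds of Lecué, Lerasle and Mathieu [5] and Paul et al. [6] rest on uniform deviations and contain a term of order $b^{-1/2}$. Mathieu and Minsker [7] obtain faster rates for smooth substitutes for the median, and they explicitly exclude the median itself. Tournaments [8] and min-max estimators [9] attain optimal rates by taking medians of loss differences, which changes the estimator. For $b=1$, our loss is Rousseeuw's least median of squares [10], whose fixed-dimensional asymptotics are due to Kim and Pollard [11].

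**Borrowed techniques.** The use of the Berry–Esseen theorem for MoM comes from Minsker [12]. The quantity $\tau$ is Bach's maximal marginal degrees of freedom [13]. Lemma 1 bounds an offset process in the sense of [14]. Theorem 3 adapts the counting argument of Lugosi and Mendelson [15].

## IV. The Estimator

Let $B_1,\dots,B_l$ partition $\{1,\dots,n\}$ into bins of size $b=n/l$. The partition is fixed or drawn independently of the noise, and we condition on it. For $V\in\mathbb R^{n\times d}$, let $v_i$ be its $i$-th row and $V_j$ its submatrix on $B_j$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The median of $l$ numbers is the $h$-th smallest, where $h=\lceil l/2\rceil$.

Given edge weights $w_{ii'}\ge0$ with Laplacian $L$, put
$$P(V)=\sum_{(i,i')}w_{ii'}\|v_i-v_{i'}\|^2=\operatorname{tr}(V^\top LV).$$
The estimator $\hat U$ minimizes
$$\mathcal C(V)=\frac1{2b}\operatorname{Med}_j\|X_j-V_j\|^2+\frac\gamma2P(V).\tag{2}$$
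With weights in $\{0,1\}$, this is the objective in Theorem 1 of [1]. Our upper bounds use only $\mathcal C(\hat U)\le\mathcal C(U)$. Let $\hat\jmath$ be any bin attaining the median at $\hat U$, and define
$$\mathrm{Err}=\frac{\|\hat U-U\|^2}{nd},\qquad \mathrm{Err}_j=\frac{\|\hat U_j-U_j\|^2}{bd}.$$
The left side of (1) is $\mathrm{Err}_{\hat\jmath}/(2n)$.

We observe $X=U+E$, except in at most $m\le l/10$ bins. Those bins and their contents may be chosen by an adversary who sees everything. We make two assumptions.

**(A1)** The entries $\epsilon$ of $E$ are independent, with mean zero and common variance $\sigma^2$. Each satisfies $\mathbb Ee^{t\epsilon}\le e^{M^2t^2/2}$ for all $t$, and $\mathbb E|\epsilon^2-\sigma^2|^3\le M^2\operatorname{Var}(\epsilon^2)$.

**(A2)** There are a deterministic matrix $L_0\succeq0$ and a deterministic number $\beta$ such that $L\succeq L_0$ and $\gamma P(U)\le d\beta$.

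Both inequalities in (A1) hold if $|\epsilon|\le M$, as in [1]. They also hold for Gaussian noise, with $M$ a constant multiple of $\sigma$. For a fixed graph, (A2) is no restriction: take $L_0=L$ and $\beta=\gamma P(U)/d$. If the graph depends on the data and (A2) holds only on an event, our conclusions hold on that event, with the same exceptional probability.

Let $I_j$ be the coordinate projection onto $B_j$. Define
$$H=(I+n\gamma L_0)^{-1},\qquad \tau=n\max_iH_{ii},$$
$$Q_j=l\,H^{1/2}(I_j+b\gamma L_0)H^{1/2},\qquad\kappa=\max_j\|Q_j\|_{\rm op}.$$
The matrices $Q_j$ average to $I$, so $\kappa\geq1$. We call the bins *balanced* if $\frac12I\preceq Q_j\preceq2I$ for every $j$.

**Proposition 1.**

1. Every partition has $\kappa\le\tau+1$.
2. If $b\ge16(\tau+1)\log(en/\delta)$, a uniformly random partition is balanced with probability at least $1-\delta$.
3. Suppose that every true cluster has at least $n_{\min}$ points and induces a subgraph with algebraic connectivity at least $\lambda$. Then $L_0$ can be chosen so that $\tau\le n/n_{\min}+1/(\gamma\lambda)$.

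Thus $\tau$ acts as the number of clusters. The bias $\beta$ comes only from edges between different clusters.

## V. Theoretical Properties

All proofs are in the supplementary material. The letters $c,C$ denote positive constants, absolute unless stated otherwise. For $\delta\in(0,1)$, write $\Lambda=\log(en/\delta)$.

### A. Finite Sample Error Bounds and Consistency

First, most terms in (1) can be removed without any probability.

**Proposition 2.** If $m=0$ and all noise entries are bounded by $M$, then $\mathrm{Err}_{\hat\jmath}\le4M^2+2\gamma P(U)/d$ for every graph, partition and $\gamma\ge0$.

This implies (1) up to a factor of two. The main theorem takes the error below the noise level.

**Theorem 1.** Assume (A1) and (A2), and set
$$R=\beta+M^2\left[\frac\tau n+\frac{\sqrt{\tau/n}}{(bd)^{1/4}}+\frac{\log(e\min\{l,bd\})}{bd}+\frac{m+\kappa\Lambda}{l\sqrt{bd}}\right].$$

**(a)** Suppose that one of the following holds:

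- (i) the bins are balanced;
- (ii) for some $\nu>0$, every entry has $\operatorname{Var}(\epsilon^2)\ge\nu^2M^4$, and $\kappa R\le cM^2/\sqrt{bd}$.

Then, with probability at least $1-\delta$,
$$\mathrm{Err}\le CR,\qquad\max_j\mathrm{Err}_j\le C\kappa R,\qquad\max_i\frac{\|\hat u_i-u_i\|^2}d\le C\tau R.\tag{3}$$
In case (ii), $c$ and $C$ depend only on $\nu$.

**(b)** Let $m=0$ and $R'=\beta+M^2\big(\frac\tau b+\frac\Lambda{bd}\big)$. For every partition, with probability at least $1-\delta$,
$$\mathrm{Err}_{\hat\jmath}\le C\Big(R'+M^2\sqrt{\Lambda/(bd)}\Big).$$
For balanced bins, (3) also holds with $R'$ in place of $R$.

Case (i) covers random binning once $b$ is of order $\tau\log n$. Case (ii) allows any bin size, including the fixed size used in [1]. The bounds (3) include the corrupted points.

**Corollary 1.1.** Assume (A1) and (A2), with $M$ fixed and $n\to\infty$.

1. If the bins are uniformly random, $b\ge48(\tau+1)\log n$ and $\beta\to0$, then $\mathrm{Err}\to0$ in probability, whatever the behaviour of $d$.
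2. Suppose that $b$ and $\tau$ are bounded and that the variance condition in (ii) holds with a fixed $\nu$. If $d\to\infty$, $d=o(n^2)$, $m=o(n)$ and $\beta=o(d^{-1/2})$, then for any partition
$$\mathrm{Err}=O_p\Big(\beta+\frac1{n^{1/2}d^{1/4}}+\frac{\log d}d+\frac m{n\sqrt d}\Big).$$

**Corollary 1.2.** Let $r=\sqrt{C\tau dR}$, and suppose that distinct rows of $U$ are more than $4r$ apart. On the event (3), joining $i$ and $i'$ whenever $\|\hat u_i-\hat u_{i'}\|\le2r$ recovers the true clusters exactly.

### B. A Matching Lower Bound

The next result shows that the noise terms are present even with an ideal graph and no outliers.

**Theorem 2.** There are absolute constants $c,l_0>0$ with the following property. Let $l\ge l_0$ and $d\ge1$, and let $K$ divide $b$. Suppose that the graph is fixed and has $K$ connected components, that $U$ is constant on each, and that every bin contains $b/K$ points of each. Let $m=0$.

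Then there is a symmetric law on $\{0,\pm M\}$, depending on $(l,b,d,K)$, such that for i.i.d. noise with this law and every sufficiently large $\gamma$, with probability at least $3/4$, every minimizer of (2) satisfies
$$\mathrm{Err}\ \ge\ \min_j\mathrm{Err}_j\ \ge\ cM^2\left[\frac Kn+\min\Big\{\frac Kb,\frac{\sqrt{K/n}}{(bd)^{1/4}}\Big\}+\frac1{bd}\right].\tag{4}$$

In this setting $\beta=0$. With $L_0=L$, we have $\tau\to K$ and $Q_j\to I$ as $\gamma\to\infty$. Theorem 1 therefore gives the upper bound $C\min\{R,R'\}$.

**Corollary 2.1.** In the setting of Theorem 2, this upper bound is at most $C\Lambda$ times the right side of (4). The two agree up to an absolute constant whenever
$$\Lambda^2\le Kd\sqrt{bd}/l\le(Kd/\Lambda)^2.$$

For example, if $b$ and $K$ are fixed and $d=n$, the worst-case error is of exact order $M^2n^{-3/4}$. The cluster means have risk at most $M^2K/n$. If $b,d,K$ are all fixed, the law in the proof does not depend on $n$ for large $n$, and the estimator is inconsistent.

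### C. Heavy-Tailed Noise

**Theorem 3.** Assume (A2) and balanced bins. Let the noise entries be independent, with mean zero and variance $\sigma^2>0$. Let $\omega$ satisfy
$$\mathbb P\big(\big|\|E_j\|^2/(bd)-\sigma^2\big|>\omega\big)\le1/20\quad\text{for all }j.$$
Then, with probability at least $1-2e^{-l/200}$, (3) holds with $R$ replaced by $\beta+\omega+\sigma^2\big(\frac\tau n+\frac1{bd}\big)$.

If $\mathbb E\epsilon^4\le M^4$, Chebyshev's inequality allows $\omega=M^2\sqrt{20/(bd)}$. For i.i.d. noise with a fixed law of finite variance, the law of large numbers allows $\omega\to0$ as $bd\to\infty$.

## VI. Limitations

Like Theorem 1 of [1], our results concern the objective (2) with a single partition. They do not cover the clipped penalty or the Adam iterates used in the experiments of [1]. A logarithmic gap remains outside the range in Corollary 2.1, and we prove no lower bound for the terms involving $\beta$ or $m$. If neither (i) nor (ii) holds, we control only the median bin, and only for clean data. We do not study when a nearest-neighbour graph makes both $\beta$ and $\tau$ small.

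## VII. Conclusion

With a suitable graph and bins, MoM convex clustering removes noise on the whole sample, in any dimension and despite outliers. Compared with averaging within known clusters, it pays two further costs. One has order $1/(bd)$. The other comes from overfitting the bins near the median and can dominate in high dimension. Both are present in the worst case.

## Appendix: Supplementary Material

### A. Tools and Notation

Besides standard scalar inequalities, we use the following results.

**(T1)** [16] If $\mathbb Ee^{\langle x,\xi\rangle}\le e^{\|x\|^2/2}$ for all $x$, and $0\preceq G\preceq I$, then $\mathbb P(\xi^\top G\xi>2\operatorname{tr}G+3t)\le e^{-t}$.

**(T2)** (Berry–Esseen [17]) Let independent centred variables have total variance $\rho^2>0$ and third absolute moments summing to at most $\rho^2$. Then the distribution function of their sum is uniformly within $1/\rho$ of that of $\mathcal N(0,\rho^2)$.

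**(T3)** (Symmetrization and contraction [18, Lemma 6.3, Theorem 4.12]) Let $\psi(x)=\min\{1,(x-1)_+\}$. For independent processes $x_j(\theta)$, independent random signs $\zeta_j$ and a convex increasing $\varphi$,
$$\mathbb E\varphi\Big(\sup_\theta\Big|\sum_j\big[\psi(x_j(\theta))-\mathbb E\psi(x_j(\theta))\big]\Big|\Big)\le\mathbb E\varphi\Big(4\sup_\theta\Big|\sum_j\zeta_jx_j(\theta)\Big|\Big).$$

**(T4)** [19, Lemma 3.4] For independent symmetric matrices $A_j$, $\mathbb E\operatorname{tr}\exp(\sum_jA_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{A_j})$.

**(T5)** [20, Theorem 2.2] Sample uniformly without replacement from a finite family of $n\times n$ positive semidefinite matrices of norm at most $\rho$. If the sum has mean $I$, it lies between $I/2$ and $2I$ with probability at least $1-2ne^{-1/(8\rho)}$.

Write
$$N=bd,\quad v=\sqrt N,\quad p=\tau d,\quad a=2N\beta,\quad S_j=\|E_j\|^2,\quad Y_j=S_j-N\sigma^2.$$
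Subscripts in parentheses denote increasing order statistics. For $\Delta\in\mathbb R^{n\times d}$, let
$$g_j=\|\Delta_j\|^2+b\gamma\operatorname{tr}(\Delta^\top L_0\Delta),\qquad\bar g=\frac1l\sum_jg_j.$$
If $\Delta=\sqrt l\,H^{1/2}Z$, then $g_j=\operatorname{tr}(Z^\top Q_jZ)$ and $\bar g=\|Z\|^2$. Consequently,
$$\|\Delta\|^2\le l\bar g,\qquad g_j\le\kappa\bar g,\qquad\|e_i^\top\Delta\|^2\le lH_{ii}\bar g\le\tau\bar g/b.$$
So (3) follows once we show $\bar g\le CNR$ at $\Delta=\hat U-U$. For balanced bins we also have $g_j\ge\bar g/2$.

### B. Proofs of Propositions 1 and 2

Since $n\gamma H^{1/2}L_0H^{1/2}=I-H$,
$$Q_j=\sum_{i\in B_j}\Big[l\,H^{1/2}e_ie_i^\top H^{1/2}+\frac{I-H}b\Big].$$
Each summand is positive semidefinite with norm at most $(\tau+1)/b$, which proves part 1. For a random partition $\mathbb EQ_j=I$, so (T5) and a union bound over the bins prove part 2.

For part 3, let $\Pi$ project onto the vectors that are constant on clusters, and take $L_0=\lambda(I-\Pi)\preceq L$. Then $H=\Pi+(I-\Pi)/(1+n\gamma\lambda)$ and $\Pi_{ii}\le1/n_{\min}$.

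For Proposition 2, the inequality $\mathcal C(\hat U)\le\mathcal C(U)$ gives $\|X_{\hat\jmath}-\hat U_{\hat\jmath}\|^2\le NM^2+b\gamma P(U)$. Since $\|E_{\hat\jmath}\|^2\le NM^2$, we obtain $\|\hat U_{\hat\jmath}-U_{\hat\jmath}\|^2\le4NM^2+2b\gamma P(U)$. Divide by $N$. ∎

### C. Proof of Theorem 1

Rescale so that $M=1$. It is enough to obtain failure probability $C\delta$, since replacing $\delta$ by $\delta/C$ changes $\Lambda$ by a constant factor.

The first lemma limits how much $k$ bins can gain simultaneously by fitting noise.

**Lemma 1.** Let $r_k=(32p+12\Lambda)/k+12\log(el/k)$. With probability at least $1-\delta$, for every $\Delta$ and every $1\le k\le l$, fewer than $k$ bins satisfy $2\langle E_j,\Delta_j\rangle-g_j/4>r_k$.

*Proof.* Fix a set $J$ of $k$ bins, and put $I_J=\sum_{j\in J}I_j$. Define the symmetric matrix $G_J$ by
$$x^\top G_Jx=\sup_{f\in\mathbb R^n}\big\{2\langle x,I_Jf\rangle-\|I_Jf\|^2-kb\gamma f^\top L_0f\big\}.$$
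Then $0\preceq G_J\preceq I$. We claim that $\operatorname{tr}G_J\le4\tau$.

Let $\Pi$ be the spectral projection of $n\gamma L_0$ onto eigenvalues at most one. Its rank is at most $2\operatorname{tr}H\le2\tau$. On its complement, $H^{-1}\preceq2n\gamma L_0$. Let $\Pi_J$ project orthogonally onto the range of $I_J\Pi$. Since $\Pi_J=\Pi_JI_J$ and $(I_J-\Pi_J)\Pi=0$,
$$\begin{aligned}\langle x,I_Jf\rangle&=\langle\Pi_Jx,I_Jf\rangle+\langle(I_J-\Pi_J)x,(I-\Pi)f\rangle\\&\le\|\Pi_Jx\|\|I_Jf\|+\|H^{1/2}(I_J-\Pi_J)x\|\sqrt{2n\gamma f^\top L_0f}.\end{aligned}$$
It follows that
$$x^\top G_Jx\le\|\Pi_Jx\|^2+\frac{2l}k\|H^{1/2}(I_J-\Pi_J)x\|^2.$$
Taking traces gives $\operatorname{tr}G_J\le2\tau+\frac{2l}k\operatorname{tr}(HI_J)\le4\tau$, as claimed.

Optimizing column by column,
$$\sup_\Delta\sum_{j\in J}\big(2\langle E_j,\Delta_j\rangle-g_j/4\big)=4\operatorname{tr}(E^\top G_JE).$$
By (T1), this exceeds $kr_k$ with probability at most $(el/k)^{-k}e^{-\Lambda}$. The union over all $J$ and $k$ has probability at most $le^{-\Lambda}\le\delta$. ∎

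Call a rank $i$ *central* if $\min\{i,l+1-i\}\ge l/4$. Let $v_j^2=\operatorname{Var}Y_j$. By (A1) and Jensen's inequality, $\operatorname{Var}(\epsilon^2)\le1$, so $v_j\le v$. Also (T2) applies to $Y_j$ whenever $v_j>0$.

**Lemma 2.** With probability at least $1-2\delta$, all central ranks $i\le i'$ satisfy
$$Y_{(i')}-Y_{(i)}\le C\Big(1+\frac{v(i'-i+\Lambda)}l\Big).$$
If $l\ge C_1\Lambda$ for a suitable constant $C_1$, they also satisfy $|Y_{(i)}|\le5v$ on this event.

*Proof.* Suppose first that $l\ge C_1\Lambda$. Let $v_*$ be the $\lceil l/20\rceil$-th largest $v_j$. By Chebyshev's inequality, the expected number of $j$ with $|Y_j|>5v_*$ is at most $l/20+l/25$. By Hoeffding's inequality, this number is below $l/4$ with probability at least $1-\delta$. All central order statistics then lie in $[-5v_*,5v_*]$.

Let $w=C_2(1+v\Lambda/l)$ with $C_2$ large. Consider the cells $(qw,(q+1)w)$, $q\in\mathbb Z$, contained in $[-5v_*,5v_*]$. There are at most $l$ of them. If $v_j\ge v_*$, then by (T2) the probability that $Y_j$ lies in a given cell is at least
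$$(\phi(5)w-2)/v_j\ge cw/v,$$
where $\phi$ is the standard normal density. This applies to at least $l/20$ bins. Since $lw/v\ge C_2\Lambda$, Chernoff's inequality shows that every cell contains at least $clw/v$ of the $Y_j$, with probability at least $1-\delta$.

The interval $(Y_{(i)},Y_{(i')})$ contains at least $(Y_{(i')}-Y_{(i)})/w-2$ cells and at most $i'-i$ of the $Y_j$. This gives the claim.

Now suppose $l<C_1\Lambda$. Apply Bernstein's inequality to the sub-exponential variables $\epsilon^2-\sigma^2$, with a union bound over all sets $J$ of bins. With probability at least $1-\delta$,
$$\max_J\Big|\sum_{j\in J}Y_j\Big|\le C\big(\sqrt{lN(l+\Lambda)}+l+\Lambda\big)\le Cv\Lambda.$$
Apply this to the $i$ smallest and the $l+1-i$ largest values. It gives $|Y_{(i)}|\le Cv\Lambda/l$ for central $i$. ∎

The third lemma takes the place of balance in case (ii). Its constants depend on $\nu$. In that case $\nu v\le v_j\le v$, so (T2) gives, for intervals $\mathcal I$,
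$$\mathbb P(Y_j\in\mathcal I)\le\frac{C(|\mathcal I|+1)}v,\qquad\mathbb P(Y_j\in\mathcal I)\ge\frac{c|\mathcal I|-C}v\ \text{ if }\mathcal I\subseteq[-8v,8v].\tag{5}$$

**Lemma 3.** Assume the variance condition in (ii). Fix $|z|\le7v$ and $t$ with $C(1+\kappa v\Lambda/l)\le t\le v/\kappa$. With probability at least $1-\delta/n$, every $\Delta$ with $\bar g\ge t$ satisfies
$$\#\{j:Y_j\le z<Y_j+g_j/4\}\ge c_1lt/v.$$

*Proof.* Scaling $\Delta$ down cannot increase the count, so assume $\bar g=t$. Then $q_j:=g_j/t=\operatorname{tr}(Z^\top Q_jZ)$ for some $Z$ with $\|Z\|=1$. Put $y_j=4(z-Y_j)$. Let $\alpha_j=t/y_j$ if $y_j\ge t/4$, and $\alpha_j=0$ otherwise. The count is at least $\sum_j\psi(\alpha_jq_j)$.

We have $\psi(\alpha_jq_j)=1$ when $t/4\le y_j\le g_j/2$. Since $g_j\le\kappa t\le v$, (5) gives
$$\sum_j\mathbb E\psi(\alpha_jq_j)\ge\sum_j\frac{c(g_j/2-t/4)-C}v\ge\frac{2c_1lt}v.$$
Also $0\le\alpha_j\le4$. Splitting $[t/4,\infty)$ into intervals of length $t/4$ and using (5),
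$$\mathbb E\alpha_j^2\le\sum_{i\ge1}(4/i)^2\,Ct/v\le Ct/v.$$

Let $D$ be the supremum over $Z$ of the absolute deviation of $\sum_j\psi(\alpha_jq_j)$ from its mean. Take $0<\lambda\le1/(16\kappa)$. Since $\cosh x\le1+x^2$ on $[-1,1]$ and $Q_j^2\preceq\kappa Q_j$,
$$\log\mathbb Ee^{4\lambda\zeta_j\alpha_jQ_j}\preceq C\lambda^2\kappa(t/v)Q_j.$$
By (T3), (T4) and $\sum_jQ_j=lI$,
$$\mathbb Ee^{\lambda D}\le\mathbb E\exp\Big(4\lambda\Big\|\sum_j\zeta_j\alpha_jQ_j\Big\|_{\rm op}\Big)\le2n\exp(C\lambda^2\kappa lt/v).$$
Choose $\lambda$ to be a small constant times $1/\kappa$. Then
$$\mathbb P(D>c_1lt/v)\le2ne^{-clt/(\kappa v)}\le2ne^{-2\Lambda}\le\delta/n.\qquad∎$$

**The basic inequality.** Set $\Delta=\hat U-U$. At $V=U$, the median in (2) is at most $S_{(h+m)}$. Also $P(\hat U)\ge P(\Delta)/2-P(U)$. At least $h-m$ clean bins have loss at $\hat U$ no larger than the median. By (A2) and $\mathcal C(\hat U)\le\mathcal C(U)$, each of them satisfies
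$$Y_j-2\langle E_j,\Delta_j\rangle+g_j/2\le Y_{(h+m)}+a.\tag{6}$$
By Lemma 1, at least $h-m-k+1$ bins therefore satisfy
$$Y_j+g_j/4\le Y_{(h+m)}+a+r_k.\tag{7}$$

For part (a), choose
$$k=1+\Big\lfloor\min\Big\{\sqrt{pl/v}+l/v+\Lambda,\ l/10\Big\}\Big\rfloor.$$
Both $h-m-k+1$ and $h+m$ are central. The choice of $k$ gives
$$\frac pk\le\sqrt{\frac{pv}l}+\frac{10p}l,\quad\frac lk\le\min\{l,10v\},\quad\frac\Lambda k\le1+\frac{10\Lambda}l,\quad\frac{vk}l\le\sqrt{\frac{pv}l}+1+\frac{2v\Lambda}l.$$
Since
$$NR=N\beta+p/l+\sqrt{pv/l}+\log(e\min\{l,N\})+v(m+\kappa\Lambda)/l,$$
we obtain
$$a+r_k+1+v(m+k+\kappa\Lambda)/l\le CNR.\tag{8}$$

**Case (i).** Some bin satisfying (7) has $Y_j\ge Y_{(h-m-k+1)}$. Since $g_j\ge\bar g/2$,
$$\bar g/8\le Y_{(h+m)}-Y_{(h-m-k+1)}+a+r_k.\tag{9}$$
Lemma 2 and (8) give $\bar g\le CNR$.

**Case (ii).** Let $t=C_3NR$, with $C_3$ large, and let $w=1+v\Lambda/l$. Take the constant $c$ in (ii) small in terms of $C_3$. Then $t$ is admissible in Lemma 3, $l\ge C_1\Lambda$, $a+r_k\le v$ and $w\le v$.

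There are at most $15l$ multiples of $w$ in $[-7v,7v]$. Apply Lemma 3 at each of them. By (5) and Chernoff's inequality, each closed cell between consecutive multiples contains at most $Clw/v$ of the $Y_j$. These events hold together with probability at least $1-C\delta$.

Let $z$ be the least multiple of $w$ that is at least $Y_{(h+m)}+a+r_k$. By Lemma 2, $|z|\le7v$. Counting the cells that cover $[Y_{(h+m)},z]$ gives
$$\#\{j:Y_j\le z\}\le h+m+Cl(a+r_k+w)/v.$$
Subtract the bins that satisfy (7), and use (8):
$$\#\{j:Y_j\le z<Y_j+g_j/4\}\le2m+k+Cl(a+r_k+w)/v\le C_4lNR/v.$$
Here $C_4$ does not depend on $C_3$. If $C_3>C_4/c_1$, Lemma 3 forces $\bar g<t$. This proves (a).

**Part (b).** Take $m=0$ and $k=1$, and note that $a+r_1\le CNR'$. For balanced bins, (9) gives $\bar g\le8(a+r_1)$. For arbitrary bins, (6) and hence (7) hold at $j=\hat\jmath$. Thus
$$g_{\hat\jmath}/4\le2\max_j|Y_j|+a+r_1.$$
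By Bernstein's inequality, $\max_j|Y_j|\le C(\sqrt{N\Lambda}+\Lambda)$ with probability at least $1-\delta$. ∎

### D. Proof of Theorem 2

Take $M=1$. In this subsection, put $p=Kd$ and $s=\min\{p,\sqrt{pv/l}\}$. We must show that $\|\hat U_j-U_j\|^2\ge c\max\{1,p/l,s\}$ for every $j$.

Each noise entry will be zero with some probability $\pi\le1/2$, and a random sign otherwise. Let $\mathcal F$ be generated by the absolute values of the entries. The $S_j$ are $\mathcal F$-measurable.

**Step 1: reduction to cluster-constant matrices.** For $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^p$, let $\Delta(\theta)$ have row $\sqrt{K/b}\,\theta_q$ on component $q$. Then $\|\Delta(\theta)_j\|=\|\theta\|$ and $\langle E_j,\Delta(\theta)_j\rangle=\langle\eta_j,\theta\rangle$. Here each coordinate of $\eta_j\in\mathbb R^p$ is $\sqrt{K/b}$ times a sum of $b/K$ noise entries. Given $\mathcal F$, all these coordinates are independent, symmetric and sub-Gaussian with variance proxy one. Put
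$$f_j(\theta)=S_j-S_{(h)}-2\langle\eta_j,\theta\rangle+\|\theta\|^2,\qquad f=\operatorname{Med}_jf_j.$$

Decompose $\hat U-U=\Delta(\hat\theta)+\Delta^\perp$ orthogonally. Let $\lambda$ be the least positive eigenvalue of $L$. Comparison with $U$ gives $b\gamma\lambda\|\Delta^\perp\|^2\le N$, so $\Delta^\perp\to0$ uniformly as $\gamma\to\infty$.

The map $\Delta\mapsto\operatorname{Med}_j\|E_j-\Delta_j\|$ is 1-Lipschitz and is at most $\sqrt N$ at $\hat U-U$. Moreover, $U+\Delta(\theta)$ has zero penalty. Hence, for large $\gamma$,
$$f(\hat\theta)\le\inf f+1/50.$$
Since $\|\hat U_j-U_j\|\ge\|\hat\theta\|-\|\Delta^\perp\|$, it suffices to bound $\|\hat\theta\|^2$ from below.

**Step 2: a decrease in the median forces a displacement.** Fix $G\ge1/50$ and an integer $1\le k'\le h$. Put $x_j=|S_j-S_{(h)}|+G$ and $W=\sum_jG^2/x_j^2\le l$. We claim that, outside an event of probability $0.01$, the conditions
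$$\inf f\le-2G,\qquad S_{(h)}-S_{(h-k'+1)}\le G/2\tag{10}$$
imply
$$\|\hat\theta\|^2\ge\frac{ck'G^2}{W+p}.\tag{11}$$

Under (10), $f(\hat\theta)\le-G$. So at least $k'$ bins have both $f_j(\hat\theta)\le-G$ and $S_j\ge S_{(h)}-G/2$. For these bins,
$$2\langle\eta_j,\hat\theta\rangle\ge S_j-S_{(h)}+G\ge x_j/3.$$
Given $\mathcal F$, apply (T1) with $t=7p$ and the matrix $\operatorname{diag}(G^2/x_j^2)$ to the vector $(\langle\eta_j,\theta\rangle)_j$. Do this for each $\theta$ in a $1/4$-net of the unit sphere of size at most $9^p$. With probability at least $0.99$,
$$\sum_j\frac{G^2}{x_j^2}\langle\eta_j,\theta\rangle^2\le(4W+42p)\|\theta\|^2\quad\text{for all }\theta.$$
At $\hat\theta$, the left side is at least $k'G^2/36$. This proves (11).

**Step 3: a direction that fits chosen bins.** Let $J$ be an $\mathcal F$-measurable set of bins of fixed size. Put $u=p/|J|$ and $\bar\eta=|J|^{-1}\sum_{j\in J}\eta_j$. Conditionally on $\mathcal F$, we have $\mathbb E\|\eta_j\|^2=pS_j/N$ and $\operatorname{Var}\|\eta_j\|^2\le2p$. Also $\mathbb E\langle\eta_i,\eta_j\rangle^2\le p$ for $i\ne j$. The terms in the expansion of $\langle\eta_j,\bar\eta\rangle$ are uncorrelated, so, still conditionally,
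$$\mathbb E\langle\eta_j,\bar\eta\rangle=\mathbb 1\{j\in J\}\frac{uS_j}N,\qquad\operatorname{Var}\langle\eta_j,\bar\eta\rangle\le2u,\qquad\mathbb E\|\bar\eta\|^2\le u.\tag{12}$$
In particular, $\|\bar\eta\|^2\le100u$ with probability at least $0.99$.

Fix a sufficiently large absolute constant $A$. There are three cases.

**Case 1: $s\ge A\max\{1,p/l\}$.** Put
$$k=\lceil\sqrt{pl/v}\rceil,\quad u=\frac p{2k},\quad\alpha=10^{-9},\quad y=\frac{\alpha u}{4000},\quad\rho=\frac{yl}k.$$
Then $s/2\le p/k\le s$. Hence $k\le\min\{p,l/20\}$, and $u,y,\rho$ are as large as we wish when $A$ is large. Since $k^2\ge pl/v$, we have $\rho\le v/2$. Choose $\pi\le1/2$ with $N\pi(1-\pi)=\rho^2$.

Let $F$ be the binomial distribution function of $S_j$. Write $S_j=F^{-1}(T_j)$, where the $T_j$ are i.i.d. uniform and independent of the signs, and include the $T_j$ in $\mathcal F$. With $\Phi$ the standard normal distribution function, (T2) gives
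$$|F^{-1}(q)-N(1-\pi)-\rho\Phi^{-1}(q)|\le C\qquad(1/4\le q\le3/4).\tag{13}$$
On this range, the derivative of $\Phi^{-1}$ lies between 2 and 4.

Let $k'=\lceil10^{-6}k\rceil$. Each of the following events has probability at least $0.99$.

- $T_{(h-k)}$ and $T_{(h+k)}$ lie in $[0.4,0.6]$. This follows from Hoeffding's inequality for $l\ge l_0$.
- $T_{(h)}-T_{(h-k)}\ge k/(100l)$. The spacing has the law of $T_{(k)}$, and $\mathbb P(T_{(k)}\le x)\le lx/k$.
- $T_{(h+k)}-T_{(h)}\le100k/l$, by Markov's inequality.
- $T_{(h)}-T_{(h-k'+1)}\le100(k'-1)/l$, for the same reason.

Given $T_{(h)}\in[0.4,0.6]$, the points on each side of it are uniform with density at most $2.5$. Thus
$$\Sigma=\sum_j\big(1+l|T_j-T_{(h)}|/k\big)^{-2}$$
has conditional mean at most $1+2.5k$. After discarding probability $0.01$, we may also assume $\Sigma\le400k$.

On these events, (13) gives, for large $A$,
$$S_{(h-k)}\ge N/4,\qquad S_{(h)}-S_{(h-k)}\ge y/100,$$
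$$S_{(h+k)}-S_{(h)}\le500y,\qquad S_{(h)}-S_{(h-k'+1)}\le y/1600.$$
By (13) and monotonicity of $F^{-1}$, every $j$ also satisfies $|S_j-S_{(h)}|\ge\rho|T_j-T_{(h)}|/2-C$. Therefore
$$\sum_j\frac{y^2}{(|S_j-S_{(h)}|+y)^2}\le4\Sigma\le1600k.\tag{14}$$

Rank the bins by $T_j$. Let $J$ consist of ranks $h-k+1,\dots,h+k$, and take $\theta=\alpha\bar\eta$. On the event $\|\bar\eta\|^2\le100u$, we have $\|\theta\|^2\le y/400$. Then $f_j(\theta)\le-y/400$ in each of two situations:

- $j\in J$ and $\langle\eta_j,\bar\eta\rangle\ge u/8$, because then $2\langle\eta_j,\theta\rangle\ge1000y$;
- $j$ has rank at most $h-k$ and $|\langle\eta_j,\theta\rangle|\le(S_{(h)}-S_j)/4$.

By (12), (14) and Chebyshev's inequality, the conditional expected number of the lowest $h+k$ bins that fail these conditions is at most
$$\frac{256k}u+\frac{C\alpha^2uk}{y^2}\le\frac{Ck}u\le\frac k{100}.$$
So, with probability at least $0.99$, at most $k$ fail. In that case $f(\theta)\le-y/400$.

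Thus (10) holds with $G=y/800$, and (14) gives $W\le1600k\le1600p$. By (11),
$$\|\hat\theta\|^2\ge cky^2/p\ge cu\ge cs.$$
The discarded probabilities total at most $0.08$.

**Case 2: Case 1 fails and $p\ge Al$.** It suffices to prove $\|\hat\theta\|^2\ge cp/l$. Take $\pi=0$, so that $S_j=N$ for all $j$. Let $J$ contain all bins, so $u=p/l$, and take $\theta=\bar\eta/200$.

By (12), a given bin has $\langle\eta_j,\bar\eta\rangle<u/2$ with probability at most $8/u$. By Markov's inequality, with probability at least $0.98$, at least $h$ bins have $\langle\eta_j,\bar\eta\rangle\ge u/2$ and also $\|\bar\eta\|^2\le100u$. Then $f(\theta)\le-u/400$. Apply (11) with $G=u/800$ and $k'=h$ to get $\|\hat\theta\|^2\ge clu^2/p=cu$.

**Case 3: Case 1 fails and $p<Al$.** It suffices to prove $\|\hat\theta\|^2\ge c$. Choose $\pi$ with $(1-\pi)^N=0.52$, and take $\theta=e_1/20$. We have
$$S_j-2\langle\eta_j,\theta\rangle+\|\theta\|^2\le N-1/25\tag{15}$$
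if $S_j=N$ and $\eta_{j1}\ge1/2$, or if $S_j\le N-1$ and $\eta_{j1}\ge-9$.

Given $S_j=N$, the variable $\eta_{j1}$ is symmetric, with variance one and fourth moment at most three. The Paley–Zygmund inequality shows that it is at least $1/2$ with probability at least $3/32$. Using Chebyshev's inequality in the other case, (15) has probability at least
$$0.52\cdot\tfrac3{32}+0.48\cdot\tfrac{80}{81}>0.52.$$
For $l\ge l_0$, with probability at least $0.9$, more than $0.51l$ bins satisfy (15) and more than $0.51l$ have $S_j=N$. Then (10) holds with $G=1/50$ and $k'=\lceil l/100\rceil$. Since $W+p\le(1+A)l$, (11) gives $\|\hat\theta\|^2\ge c$. ∎

### E. Proof of Theorem 3

Inequality (6) did not use (A1). By Hoeffding's inequality, fewer than $l/10$ bins have $|Y_j|>N\omega$, except with probability $e^{-l/200}$. Then $Y_{(h+m)}\le N\omega$. At $\Delta=\hat U-U$, at least $0.3l$ bins therefore satisfy
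$$\bar g/4-2\langle E_j,\Delta_j\rangle\le2N\omega+a.\tag{16}$$

Let $p=\tau d$ and $\rho=40\sigma(1+\sqrt{p/l})$. Define
$$D=\sup_{\Delta:\ \bar g=1}\sum_j\psi(\langle E_j,\Delta_j\rangle/\rho).$$
For fixed $\Delta$, Chebyshev's inequality bounds the mean of the sum by $\sigma^2\|\Delta\|^2/\rho^2\le l/1600$. Let $\tilde E$ have blocks $\zeta_jE_j$. By (T3),
$$\mathbb ED\le\frac l{1600}+\frac{4\sqrt l}\rho\mathbb E\|H^{1/2}\tilde E\|\le\frac l{1600}+\frac{4\sigma\sqrt{lp}}\rho\le0.11\,l.$$
Changing one bin changes $D$ by at most one. The bounded differences inequality gives $D<0.3l$, except with probability $e^{-l/200}$.

If $\bar g>0$, homogeneity shows that some bin in (16) has $\langle E_j,\Delta_j\rangle\le2\rho\sqrt{\bar g}$. Hence $\bar g\le C(\rho^2+N\omega+a)$, which is the claim after division by $N$. ∎

### F. Proofs of the Corollaries

*Corollary 1.1.* Take $\delta=1/n$, so that $\Lambda\le3\log n$ for $n\ge3$.

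In part 1, Proposition 1 gives balanced bins with probability tending to one. We have $\tau/n\le\tau/b\to0$ and $bd\to\infty$. Also
$$\frac{m+2\Lambda}{l\sqrt{bd}}\le\frac1{\sqrt{bd}}+\frac{2\Lambda}{\sqrt n}\to0.$$
Hence $R\to0$.

In part 2, $\kappa\le\tau+1$ is bounded. The terms $1/n$ and $\log n/(n\sqrt d)$ are $O(n^{-1/2}d^{-1/4})$, so $R$ has the stated order. Thus $R\sqrt d\to0$, and (ii) holds for large $n$. ∎

*Corollary 1.2.* By (3), each $\hat u_i$ is within $r$ of $u_i$. Estimates in the same cluster are at most $2r$ apart, and estimates in different clusters are more than $2r$ apart. ∎

*Corollary 2.1.* Use $p$ and $s$ from the proof of Theorem 2, with $M=1$. The right side of (4) is $c(1+p/l+s)/N$. For large $\gamma$,
$$N\min\{R,R'\}\le C\big(\Lambda+p/l+s+\min\{p,v\Lambda/l\}\big).$$
The last minimum is at most $\sqrt\Lambda\,s$, which proves the first claim. In the stated range, $s=\sqrt{pv/l}$ and $\Lambda\le s\le p/\Lambda$. Then $v\Lambda/l=\Lambda s^2/p\le s$, which proves the second. ∎
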